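# CONTAGION OR INTERDEPENDENCE? SINGLE-INDEX NETWORKS WITH AFFINE-TAILED LINKS AND SMOOTH DEPENDENT SHOCKS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Single-index quantile regression of each firm's return on the other returns is widely used to draw networks of financial contagion. Such a regression does not separate transmission from feedback and common shocks. We read the equations as a stable simultaneous system and leave the dependence of the shocks unmodelled.

Suppose that the links are affine outside a bounded interval, that the mechanisms are linearly independent modulo affine functions, and that the shocks have a positive real-analytic joint density. Then the law of the returns determines the directed network and its indices, without instruments. It determines each link up to a linear term, and exactly if one of the firm's parents has a parent. For piecewise affine links, a positive nondegenerate $C^1$ density suffices.

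For estimation we assume that the shocks contain an independent Gaussian component and that a bounded number of the $p$ firms are connected. The mechanisms lie in a known compact class with non-parallel indices and non-affine links of smoothness $s>2$. A minimum distance estimator then has error $\{\log(np)/n\}^{1/2-o(1)}$ for the indices and $\{\log(np)/n\}^{s/(2s+1)}$ for the identified part of the links. Already for three firms, the link rate cannot be improved and the root-$n$ rate for the indices is unattainable.

*Keywords and phrases:* Single-index model, simultaneous equations, contagion, CoVaR, identification, model selection.

## 1. Introduction

The analysis of systemic risk starts from the question of which firms pass their losses on to which others. With many firms and nonlinear responses, the single-index model is a natural tool: each firm reacts to one portfolio of the others through an unknown link.

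Fan, Härdle, Wang and Zhu [7] developed penalized composite quantile regression for this model. They applied it to the CoVaR of [1] in order to detect contagion. [9] fitted one such equation per firm and read the result as a directed network. These are conditional quantiles, however. A common factor produces nonzero coefficients when nothing is transmitted, and feedback makes every regressor on a loop endogenous.

The distinction between contagion and interdependence was stressed by [8]. The usual remedies bring in further variation. [16] use market-specific regressors in a threshold model with correlated errors, and [17] uses changes of volatility regime. [12] and [6] identify nonlinear simultaneous systems from exogenous or lagged variables. A known kink can also identify, as in the regression kink design of [3] and the zero lower bound model of [13].

Causal discovery uses independence of the shocks instead. Linear non-Gaussian systems with feedback are identified up to reversal of cycles [11, 5], and [15] study the sample cost of recovering their strongly connected components and the edges between them. [14] treat nonlinear feedback between two variables with independent Gaussian shocks. Independence is hard to defend for financial returns.

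The closest work to our identification argument is [10]. There a piecewise affine image of a Gaussian mixture is shown to determine the map up to an affine transformation. We borrow its first step, analytic continuation from a region where the competing maps are affine. Analyticity also identifies bunching designs [18]. Our links may be arbitrary Lipschitz functions on a bounded interval, and our shocks belong to no parametric family.

We show that the single-index structure itself separates contagion from interdependence, provided the links have affine tails, as threshold links and natural splines do. Where all indices are large, the system is affine and the data show the shock density up to an affine map. If that density is analytic, it is then known everywhere. Where exactly one index is moderate, the observed density is a displaced copy of it. The size of the displacement gives the link, and its direction tells us which firm the link belongs to.

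One might expect analytic continuation to make estimation hopeless. It does not when the shocks contain a Gaussian component. For a bounded number of connected firms and a compact class of smooth mechanisms, the exponents are those of a single-index regression with exogenous covariates. To our knowledge, neither the identification nor these rates were known for a simultaneous system with unmodelled shock dependence and no instruments. The estimator is not claimed to be computationally efficient, and its constants are not explicit.

Section 2 gives the model and the estimator, and Section 3 the theorems. Section 4 shows by examples why assumptions of this kind are needed. Section 5 draws the consequences for CoVaR. The conditions and proofs are collected in Section 6.

## 2. The Single-Index Network

### 2.1. Structural equations

Let $X\in\mathbb R^p$, $p\ge2$, be the vector of returns, with

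$$X_j=g_j(\beta_j^\top X)+\varepsilon_j,\qquad \beta_{jj}=0,\qquad j=1,\dots,p.\tag{2.1}$$

Firm $i$ is a *parent* of firm $j$ if $\beta_{ji}\ne0$, and directed cycles are allowed. A firm without parents is a *source*, and then $g_j=0$. For the other firms we normalize $\|\beta_j\|=1$ and $g_j(0)=0$.

The function $x\mapsto g_j(\beta_j^\top x)$ is the *mechanism* of firm $j$. It is unchanged when $(\beta_j,g_j)$ is replaced by $(-\beta_j,g_j(-\,\cdot))$. All comparisons below are made after matching these signs.

The shock vector $\varepsilon$ has an unknown joint density $\pi$. A *system* $\theta$ consists of the mechanisms and $\pi$. We write $P_\theta$ for the law of $X$, and

$$F(x)=\{x_j-g_j(\beta_j^\top x)\}_{j\le p},\qquad\text{so that }F(X)=\varepsilon.$$

### 2.2. Estimation and variable selection

For estimation we use a class $\Theta_p$ in which at most $q$ firms, at unknown positions, are connected. The shocks have the form

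$$\varepsilon=\xi+\sigma\eta,\qquad \eta\sim\mathrm N(0,I_p)\text{ independent of }\xi.\tag{2.2}$$

The coordinates of $\xi$ have a bounded logarithmic moment and are otherwise arbitrary. They may share any number of factors or a common volatility. Since a larger Gaussian part can be absorbed in $\xi$, the constant $\sigma$ is only a lower bound. Taking $q=p$ covers networks of fixed size.

Put $d=\min(p,2q)$. Let $\mathcal A$ consist of all intersections of at most $2d$ half-spaces that together involve at most $d$ coordinates. Let $P_n$ be the empirical law of $n$ i.i.d. copies of $X$, and define

$$D_n(\theta)=\sup_{A\in\mathcal A}\bigl|P_n(A)^{1/2}-P_\theta(A)^{1/2}\bigr|,\qquad \delta_n=\{\log(np)/n\}^{1/2}.$$

The estimator $\hat\theta$ is any measurable element of $\Theta_p$ with $D_n(\hat\theta)\le\inf_{\Theta_p}D_n+\delta_n$. It is a minimum distance estimator in the spirit of [21]. Edges are selected by thresholding $|\hat\beta_{ji}|$.

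## 3. Main Theorems

The conditions are stated in full in Section 6.1. In brief:

- Condition 1 is stability.
- Condition 2 asks for links that are affine outside a bounded interval.
- Condition 3 asks for (a) a positive analytic shock density, or (b) piecewise affine links and a positive nondegenerate $C^1$ shock density.
- Condition 4 asks that no nontrivial linear combination of the non-source mechanisms be affine.
- Condition 5 specifies $\Theta_p$: shocks as in (2.2), and a compact class of stable mechanisms on $q$ firms, with non-parallel indices and non-affine, affine-tailed links of Hölder smoothness $s>2$.

**THEOREM 1.** *Let $\theta$ and $\tilde\theta$ satisfy Conditions 1 and 2 and the same version of Condition 3. Let $\theta$ satisfy Condition 4, and suppose $P_\theta=P_{\tilde\theta}$.*

*(i) For every non-source firm $j$ of $\theta$, we have $\tilde\beta_j=\beta_j$ and $\tilde g_j(z)=g_j(z)+\lambda_jz$ for a constant $\lambda_j$. If $j$ has a non-source parent, then $\lambda_j=0$.*

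*(ii) For every source of $\theta$, the mechanism in $\tilde\theta$ is a linear function of the sources of $\theta$.*

*In particular, if $\tilde\theta$ also satisfies Condition 4, the two directed graphs coincide. If $\theta$ has no sources, then $\tilde\theta=\theta$.*

Theorem 1 places no restriction on the number of edges. We turn to the accuracy of estimation, and put $r_n=\delta_n^{2s/(2s+1)}$.

**THEOREM 2.** *Under Condition 5, for every $\nu>0$ there are $K,c>0$, not depending on $n$ or $p$, with the following property. Let $\delta_n\le c$ and $\theta\in\Theta_p$. With probability at least $1-1/n$, the systems $\hat\theta$ and $\theta$ have the same sources, and every other firm $j$ satisfies*

$$\|\hat\beta_j-\beta_j\|\le K\delta_n^{1-\nu},\tag{3.1}$$

$$|\hat g_j(z)-g_j(z)-\lambda_jz|\le Kr_n(1+|z|)\quad\text{for all }z.\tag{3.2}$$

*Here $\lambda_j$ is a number with $|\lambda_j\beta_{ji}|\le Kr_n$ for every non-source firm $i$.*

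Fix $\nu<1/2$ and let $\delta_n$ be small. By (3.1), thresholding at $\delta_n^{1-2\nu}$ recovers the directed graph whenever all nonzero weights exceed twice this level in absolute value. For weights bounded away from zero, $\log p=o(n)$ is therefore enough.

The last theorem shows that, for fixed $p$, neither (3.2) nor the exponent in (3.1) can be improved in general. It also shows that the unknown dependence has a real, though subpolynomial, cost for the indices.

**THEOREM 3.** *Let $p=q=3$ and $s>2$. There are a class $\Theta_3$ satisfying Condition 5, in which no firm is a source, and a constant $c>0$ such that*

$$\liminf_{n}\ \inf_{\hat g}\ \sup_{\Theta_3}\ \mathrm P\Bigl\{\sup_{|z|\le2}|\hat g(z)-g_3(z)|\ge c\,(\log n/n)^{s/(2s+1)}\Bigr\}>0.$$

*Moreover, for every $K>0$,*

$$\liminf_{n}\ \inf_{\hat\beta}\ \sup_{\Theta_3}\ \mathrm P\bigl\{\|\hat\beta-\beta_3\|>Kn^{-1/2}\bigr\}\ge1/2 .$$

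## 4. Examples

### 4.1. Links and shocks must differ in regularity

Any law of $X$ can be written as a system without edges, by taking $\varepsilon=X$. Contagion can therefore be detected only if it moves the law out of the class allowed for the shocks. This fails in each of the following cases:

- the links are $C^\infty$, and $\pi$ is only required to be $C^\infty$;
- the links are analytic instead of affine-tailed, and $\pi$ is analytic;
- the links are piecewise affine, the graph is acyclic, and $\pi$ is only required to be continuous.

In each case formula (6.1) below shows that the density of $X$ is itself admissible as a shock density. So Condition 2 cannot be dropped, and Condition 3 cannot be relaxed in either of these ways.

### 4.2. Linear terms

If all links are affine and $\pi$ is analytic, then $X$ again has an analytic density. Some nonlinearity, as in Condition 4, is thus necessary.

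If all parents of $j$ are sources, then $\beta_j^\top X=\beta_j^\top\varepsilon$. Replacing $g_j(z)$ by $g_j(z)+\lambda z$ and $\varepsilon_j$ by $\varepsilon_j-\lambda\beta_j^\top\varepsilon$ leaves $X$ unchanged. The exception in Theorem 1(i) is therefore real.

## 5. Application

Suppose the returns of the other firms are set to $x$ by intervention. The $\tau$-quantile of $X_j$ is then

$$\mathrm{CoVaR}^\tau_j(x)=g_j(\beta_j^\top x)+Q_\tau(\varepsilon_j),$$

where $Q_\tau$ denotes the marginal quantile. This is the structural counterpart of the conditional quantile estimated in [7].

Let firm $j$ have a non-source parent. Under the conditions of Theorem 1, its mechanism is identified, and hence so is the law of $\varepsilon_j=F_j(X)$. The structural CoVaR is then identified at all levels and all scenarios.

Assume Condition 5, and let the weight of that parent be bounded away from zero. By (3.1) and (3.2), the difference $\mathrm{CoVaR}_j^\tau(x)-\mathrm{CoVaR}_j^\tau(x')$ is estimated with error

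$$\mathcal O_p\{r_n(1+\|x\|_\infty+\|x'\|_\infty)\}.$$

This covers the scenario in which all other firms stand at their Value-at-Risk.

Finally, suppose that the empty network belongs to $\Theta_p$ and is the truth. Once $\delta_n\le c$, the estimator reports no edge with probability at least $1-1/n$, however dependent the coordinates of $\xi$ are.

## 6. Appendices

### 6.1. Proof of the main theorems

**Condition 1.** Each $g_j$ is Lipschitz with constant $\ell_j$, and the matrix $(\ell_j|\beta_{ji}|)_{j,i}$ has spectral radius less than one.

**Condition 2.** There is $M>0$ such that each $g_j$ is affine on $(-\infty,-M]$ and on $[M,\infty)$.

**Condition 3.** One of the following holds.

(a) The density $\pi$ is positive and real-analytic on $\mathbb R^p$.

(b) The links are piecewise affine with finitely many knots, and $\pi$ is positive and $C^1$. There is no vector $v\neq0$ such that $v^\top\nabla\pi$ vanishes on a nonempty relatively open subset of a hyperplane parallel to $v$.

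**Condition 4.** No nontrivial linear combination of the functions $g_j(\beta_j^\top x)$, with $j$ ranging over the non-source firms, is affine.

**Condition 5.** Fix $q\ge2$, $s>2$, positive constants $M,\sigma,K_0$, and a set $\mathcal M$ of arrays $(\beta_j,g_j)_{j\le q}$ on $q$ firms with these properties:

- Every array satisfies Conditions 1 and 2 with this $M$.
- In every array, the non-source firms have non-affine links and pairwise non-parallel index vectors.
- The links are bounded in the Hölder space $C^s[-M-1,M+1]$.
- The set $\mathcal M$ is compact under convergence of the index vectors and locally uniform convergence of the links.

For $p\ge q$, the class $\Theta_p$ consists of the systems that assign an array from $\mathcal M$ to some $q$ firms and make all other firms sources. Their shocks satisfy (2.2) with $\max_i\mathrm E\log(1+|\xi_i|)\le K_0$.

Condition 3(a) holds for multivariate $t$ laws and for every law of the form (2.2). The last requirement of 3(b) holds for every strictly quasi-concave density.

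Under Condition 1, $x\mapsto x-F(x)$ is a contraction in a weighted maximum norm, so $F$ is a bi-Lipschitz bijection. Let $B$ have rows $\beta_j^\top$. Then $\det(I-DB)$ lies between two positive constants for all diagonal $D$ with $|D_{jj}|\le\ell_j$. Hence $X$ has the density

$$f(x)=\pi\{F(x)\}\det DF(x).\tag{6.1}$$

*Chambers.* Consider one or two systems. Let $u_1,\dots,u_m$ be pairwise non-parallel unit vectors such that every nonzero index vector is some $\pm u_a$. Then

$$F(x)=x-\sum_aG_a(u_a^\top x),$$

where the $\mathbb R^p$-valued function $G_a$ collects the links with direction $u_a$.

The *walls* $u_a^\perp$ cut $\mathbb R^p$ into open cones, called *chambers*. Two chambers are *adjacent* if they share a facet. Every wall contains a facet, and any two chambers are joined by a chain of adjacent ones.

For a chamber $C$, replace each $G_a$ by its affine piece on the side of $C$. This gives an invertible affine map $F_C$ with linear part $A_C$. Put

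$$f_C=(\pi\circ F_C)\det A_C .$$

This is a probability density on $\mathbb R^p$. We have $F=F_C$ and $f=f_C$ on the nonempty open set of $x\in C$ with $|u_a^\top x|>M$ for all $a$.

Let $x_0$ be an interior point of a facet in $u_a^\perp$. On a ball of any fixed radius around $tx_0$, with $t$ large, we have $|u_b^\top x|>M$ for all $b\ne a$. We call this a *far ball* of the facet. Restricting to far balls shows that, for functions $G_a$ affine on both tails,

$$\sum_aG_a(u_a^\top x)\text{ is affine}\quad\Longrightarrow\quad\text{every }G_a\text{ is affine}.\tag{6.2}$$

In particular, Condition 5 implies Condition 4.

**LEMMA 1.** *Let two systems satisfy Conditions 1 and 2 and the same version of Condition 3, and let them have the same law. Then $\tilde F=LF+c$ for an invertible matrix $L$ and a vector $c$.*

PROOF. *Version (a).* For each chamber $C$, the analytic functions $f_C$ and $\tilde f_C$ agree on an open set, and hence everywhere. Put $\Psi_C=\tilde F_C\circ F_C^{-1}$.

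Let $C$ and $C'$ be adjacent across $u^\perp$, where $u=u_a$ and $C$ lies on the negative side. Write $z=u^\top x$. Define $F^a$ by keeping $G_a$ and replacing every other $G_b$ by its affine piece on the side of $C$. Then

$$F^a(x)=F_C\{x-H(z)\}$$

for a Lipschitz function $H$ that vanishes for $z\le-M$. Put $\alpha(z)=z-u^\top H(z)$. Its derivative equals $\det DF^a/\det A_C$, and so lies between positive constants almost everywhere. Define $\tilde F^a,\tilde H,\tilde\alpha$ in the same way.

On far balls of the common facet, $F=F^a$ and $\tilde F=\tilde F^a$. Almost everywhere on these balls, therefore,

$$f_C\{x-H(z)\}\,\alpha'(z)=f_C\{x-\tilde H(z)\}\,\tilde\alpha'(z).\tag{6.3}$$

For almost every $z$, this identity holds on a subset of positive measure of the hyperplane $u^\top x=z$. Both sides are analytic on that hyperplane, so (6.3) holds on all of it.

Let $\Gamma$ be the distribution function of $u^\top x$ under $f_C$. Integrating (6.3) over $\{u^\top x\le z\}$ gives $\Gamma\{\alpha(z)\}=\Gamma\{\tilde\alpha(z)\}$. As $\Gamma$ is strictly increasing, $\alpha=\tilde\alpha$.

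Now (6.3) says that the restriction of $f_C$ to the hyperplane $u^\top x=\alpha(z)$ is invariant under translation by $H(z)-\tilde H(z)$. For almost every $z$ this restriction is positive and integrable, so the translation is zero. By continuity $H=\tilde H$, that is,

$$\tilde F^a=\Psi_C\circ F^a .$$

For $z\ge M$ we have $F^a=F_{C'}$ and $\tilde F^a=\tilde F_{C'}$. Hence $\Psi_{C'}=\Psi_C$, and all the $\Psi_C$ equal one affine map $\Psi$, with linear part $L$. The last display shows that $\tilde G_a-LG_a$ is affine for every $a$. Thus $\tilde F-\Psi\circ F$ is affine. It vanishes on an open set, and so it is zero.

*Version (b).* The homeomorphism $\Psi=\tilde F\circ F^{-1}$ is affine on each cell of some finite hyperplane arrangement. On each cell,

$$\log\pi=\log\tilde\pi\circ\Psi+\log\det D\Psi .$$

Consider a facet with normal $u$, and let $A_\pm$ be the values of $D\Psi$ on its two sides. Continuity of $\Psi$ gives $A_+=A_-(I+vu^\top)$ for some vector $v$. Continuity of $\pi$ and $\tilde\pi$ gives $\det A_+=\det A_-$, so $u^\top v=0$. Continuity of their gradients gives, on the facet,

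$$\nabla\log\pi=A_+^\top(\nabla\log\tilde\pi)\circ\Psi=(I+uv^\top)\nabla\log\pi .$$

Hence $v^\top\nabla\pi=0$ on the facet, and $v=0$ by Condition 3(b). So $D\Psi$ is constant. □

**Proof of Theorem 1.** By Lemma 1 and (6.2), each $\tilde G_a-LG_a$ is affine. Fix a firm $k$. Let $\mathcal J$ be the set of non-source firms $j$ of $\theta$ with $L_{kj}\ne0$.

If $\tilde\beta_k\ne\pm u_a$, the $k$th coordinate of $\tilde G_a$ vanishes. Then $\sum_{j:\beta_j=\pm u_a}L_{kj}g_j(\beta_j^\top x)$ is affine, and these $L_{kj}$ are zero by Condition 4. So $\beta_j=\pm\tilde\beta_k$ for every $j\in\mathcal J$. Row $k$ of Lemma 1 reads

$$x_k-\tilde g_k(\tilde\beta_k^\top x)=\sum_{j\in\mathcal J}L_{kj}\{x_j-g_j(\beta_j^\top x)\}+\sum_{i\text{ source}}L_{ki}x_i ,\tag{6.4}$$

where the constant vanishes because $F(0)=\tilde F(0)=0$.

Let $j\in\mathcal J$. Since $\beta_{jj}=0$, none of the link terms in (6.4) depends on $x_j$. Comparing the coefficients of $x_j$ gives $j=k$ and $L_{kk}=1$. Thus $\mathcal J$ is either empty or equal to $\{k\}$.

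If $\mathcal J$ is empty, the coefficient of $x_k$ in (6.4) shows that $k$ is a source. A source $k$ always has $\mathcal J=\emptyset$, and (6.4) then gives (ii).

If $k$ is not a source, then $\mathcal J=\{k\}$, and $\tilde\beta_k=\beta_k$ after matching signs. By (6.4), $(\tilde g_k-g_k)(\beta_k^\top x)$ is a linear function of the source coordinates. It therefore equals $\lambda_k\beta_k^\top x$, with $\lambda_k\beta_k$ supported on the sources. This is (i).

If $\tilde\theta$ satisfies Condition 4, it has no non-source firm with a linear mechanism, so the graphs coincide. If $\theta$ has no sources, then $\tilde F=F$, and hence $\tilde\pi=\pi$. □

The proof also shows that

$$Le_j=e_j\quad\text{for every non-source firm }j,\tag{6.5}$$

where $e_j$ is the $j$th coordinate vector.

The next lemma says that extrapolating an entire function costs almost nothing. The polynomial argument is classical; see [4].

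**LEMMA 2.** *Let $\mathcal G$ be a family of entire functions on $\mathbb C^d$ that is uniformly bounded on each ball. Fix a cube and a compact set in $\mathbb R^d$, and $\nu>0$. For all small $\delta$, the following holds. If $G\in\mathcal G$ and $|\int_AG|\le\delta$ for every box $A$ in the cube, then $|G|\le\delta^{1-\nu}$ on the compact set.*

PROOF. Translate the cube to $[0,c]^d$. Let $H(\zeta)$ be the iterated integral of $G$ from $0$ to $\zeta$. Then $|H|\le\delta$ on the cube, and $|H|\le K_R$ on the complex ball of radius $R$.

Let the ball of radius $R_0$ contain the cube and a unit neighbourhood of the compact set. Let $H_m$ be the Taylor polynomial of $H$ of degree $m$. For $R\ge2R_0$, Cauchy's estimates give $|H-H_m|\le 2K_R(R_0/R)^m$ on this ball.

By the Bernstein–Walsh inequality in each variable, there is $\Lambda>1$ such that the maximum of $|H_m|$ on the ball is at most $\Lambda^m$ times its maximum on the cube. On the ball, therefore,

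$$|H|\le\Lambda^m\delta+4K_R(\Lambda R_0/R)^m .$$

Take $m=\lceil\nu\log(1/\delta)/(2\log\Lambda)\rceil$. Choose $R$, independent of $\delta$, so large that $(\Lambda R_0/R)^m\le\delta$. Then $|H|=\mathcal O(\delta^{1-\nu/2})$. Cauchy's estimate for $G=\partial_1\cdots\partial_dH$ completes the proof. □

We now introduce the linearization of the density at a wall. Let $f_0$ be a mixture of normal densities on $\mathbb R^d$ with a common nonsingular covariance matrix. Let $\beta$ be a unit vector, let $w\ne0$, and put $\kappa=\beta^\top w$. Write $x=(y,z)$ in orthonormal coordinates with $z=\beta^\top x$.

Let $J=[-M-2,M+2]$ and $U=Q\times J$, where $Q$ is a unit cube in $\mathbb R^{d-1}$. Let $h\in C^2$ vanish on $(-\infty,-M]$ but not on all of $J$. Assume that $\alpha(z)=z-\kappa h(z)$ has positive derivative. Put

$$\bar f(x)=f_0\{x-wh(z)\},\qquad S(x)=(\nabla\log f_0)\{x-wh(z)\}.$$

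For a function $v(z)$ and vectors $b,l\in\mathbb R^d$, define

$$\mathcal Lv=\bar f\,\{\alpha'\,w^\top S\,v+\kappa v'\},$$

$$N(b,l)=\bar f\,\{\alpha'S^\top(bh+wh'\,l^\top x)+(\beta^\top b+l^\top w)h'+\kappa h''\,l^\top x\}.$$

**LEMMA 3.** *Let $b\perp w$ and $l\perp\beta$. Let $v$ be continuous on $J$, and, if $\kappa\ne0$, let it be $C^1$ with $v(-M-2)=0$. If $\mathcal Lv+N(b,l)=0$ on $U$, then $b=l=0$.*

PROOF. Note that $l^\top x$ depends on $y$ only. Suppose first that $\kappa\ne0$ and $l\ne0$. Evaluate the identity at two points of $Q$ with different values of $l^\top x$, and solve for $v'$ and $h''$. This gives

$$|v'|+|h''|\le K(|v|+|h|+|h'|)\quad\text{on }J.$$

The functions $v,h,h'$ vanish at the left end of $J$. Gronwall's inequality forces $h=0$ on $J$, a contradiction. Hence $\kappa l=0$.

For each $z\in J$ the identity is analytic in $y$, so it holds for all $y$. Let $Y$ be the component of $x-wh(z)$ in $\beta^\perp$. Then $x-wh(z)=(Y,\alpha(z))$. Consider the vector field

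$$W=wv+bh+wh'\,l^\top x .$$

Its normal component $m(z)=\kappa v+(\beta^\top b)h$ does not depend on $Y$. Its tangential component $W_\parallel$ is an affine function of $l^\top Y$, with divergence $h'l^\top w$ in $Y$. Since $\alpha'=1$ whenever $l\neq0$, the identity can be written as

$$\alpha'\,\mathrm{div}_Y\{f_0(Y,\alpha)W_\parallel\}+\partial_z\{f_0(Y,\alpha)\,m\}=0.\tag{6.6}$$

Integrate over $Y$. The function $f_0$ and its gradient are integrable on every hyperplane, and $W_\parallel$ grows at most linearly. A cutoff at radius $R\to\infty$ therefore shows that the divergence term integrates to zero. So $m(z)\int f_0(Y,\alpha(z))\,dY$ is constant. As $m(-M-2)=0$, we obtain $m=0$.

By (6.6), for each $z$ the flow of $W_\parallel$ preserves the finite measure $f_0(Y,\alpha)\,dY$. By Poincaré's theorem, almost every orbit is recurrent. Along an orbit, $l^\top Y$ solves a scalar autonomous equation and is therefore monotone. On a recurrent orbit it must be constant. Then $W_\parallel$ is constant along that orbit, and recurrence forces $W_\parallel=0$.

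Thus $W$ vanishes identically. Taking $z$ with $h'(z)\ne0$ gives $l=0$. Taking $z$ with $h(z)\ne0$, and using $b\perp w$, gives $b=0$. □

**Proof of Theorem 2.** We may assume $\nu\le1/(2s+1)$.

*Step 1: reduction to a deterministic statement.* We use the relative deviation inequalities of Vapnik and Chervonenkis [2, Theorem 5.1]. Let $\mathbb S$ be the shatter coefficient of $\mathcal A$. With probability at least $1-t$, all $A\in\mathcal A$ satisfy

$$P(A)-P_n(A)\le2\bigl[P(A)\{\log\mathbb S(2n)+\log(4/t)\}/n\bigr]^{1/2}.$$

The same statement holds with $P$ and $P_n$ interchanged. Here $\mathbb S(2n)\le p^d(2n+1)^{2d(d+1)}$. So $D_n(\theta)\lesssim\delta_n$, and hence $D_n(\hat\theta)\lesssim\delta_n$, with probability at least $1-1/n$.

Choose $d$ firms that include all the connected firms of $\theta$ and of $\hat\theta$. The restrictions of both systems to these firms are again systems. After relabelling they lie in a fixed compact set, where the laws of $\xi$ carry the weak topology. Their densities are uniformly bounded. Writing $\tilde\theta$ for $\hat\theta$, we obtain

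$$\Bigl|\int_A(f-\tilde f)\Bigr|\lesssim\delta\,\mathrm{vol}(A)^{1/2}\tag{6.7}$$

for all rectangular boxes $A\subset\mathbb R^d$ in any orientation, with $\delta=\delta_n$.

It is now enough to consider sequences of pairs $(\theta,\tilde\theta)$ that satisfy (6.7) with $\delta\to0$. We show that the conclusions hold along a subsequence, with some constant. A contradiction argument then gives uniform $K$ and $c$. We suppress the sequence index, and write $\delta'=\delta^{1-\nu}$ and $r=\delta^{2s/(2s+1)}$.

Pass to a subsequence along which both systems converge. Since $s>2$, the links converge in $C^2$ on compact sets. The shock densities converge locally uniformly with all derivatives.

By (6.7), the two limits have the same law. By Theorem 1, they have the same sources and index vectors, and their links differ by linear terms. The sources thus agree eventually. From now on, chambers are those of the limit, in which every wall belongs to exactly one firm.

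*Step 2: the chambers.* By (2.2), $f_C$ and $\tilde f_C$ extend to entire functions that are uniformly bounded on each complex ball. They coincide with $f$ and $\tilde f$ on a fixed cube far inside $C$. By Lemma 2,

$$|f_C-\tilde f_C|\lesssim\delta'\quad\text{on every fixed compact set}.\tag{6.8}$$

*Step 3: expansion at a wall.* Fix a non-source firm $j$. Let $C,C'$ be adjacent across its wall, with $C$ on the negative side. Write $\beta=\beta_j$ and $w=A_C^{-1}e_j$. Let $h$ be $g_j$ minus its affine piece on $(-\infty,-M]$.

Use the notation of Lemma 3 with $f_0=f_C$, in coordinates that converge along the sequence. Choose $Q$ so that $U$ lies in a far ball of the common facet. On $U$ we have $F(x)=F_C\{x-wh(z)\}$, and so $f=\bar f\alpha'$.

For the second system, write $\tilde A_C^{-1}e_j=\mu\tilde w$, where the scalar $\mu$ is chosen so that $\tilde w-w\perp w$. Let $\tilde h$ be $\mu$ times the difference between $\tilde g_j$ and its left affine piece. On $U$,

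$$\tilde f(x)=\tilde f_C\{x-\tilde w\tilde h(\tilde\beta_j^\top x)\}\,\{1-\tilde\beta_j^\top\tilde w\,\tilde h'(\tilde\beta_j^\top x)\}.$$

Put

$$b=\tilde w-w,\quad l=\tilde\beta_j-\beta,\quad v=\tilde h-h,\quad \gamma=\|b\|+\|l\|,\quad \omega=\|v\|_\infty+\|\kappa v'\|_\infty,$$

with supremum norms over $J$. By Theorem 1 and (6.5) applied to the limits, $\mu\to1$, $\gamma\to0$, and $v\to0$ in $C^2(J)$. Therefore, uniformly on $U$,

$$\tilde w\,\tilde h(\tilde\beta_j^\top x)=wh+wv+bh+wh'\,l^\top x+o(\gamma),$$

$$\tilde\beta_j^\top\tilde w\,\tilde h'(\tilde\beta_j^\top x)=\kappa h'+\kappa v'+(\beta^\top b+l^\top w)h'+\kappa h''\,l^\top x+o(\gamma).$$

Replace $\tilde f_C$ by $f_C$ using (6.8), and expand $f_C$ to first order. For $\rho=f-\tilde f$ this gives

$$\rho=\mathcal Lv+N+R,\qquad \|R\|_\infty\lesssim\delta'+\omega^2+o(\gamma),\tag{6.9}$$

where $N=N(b,l)=\mathcal O(\gamma)$.

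We also need a weighted form of (6.7). Let $I\subset J$ be an interval and $\varphi$ a function on $Q\times I$. Consider $\varphi$ and its mixed derivatives of order at most one in each coordinate. Suppose they are $\mathcal O(1)$ when they do not differentiate in $z$, and $\mathcal O(1/|I|)$ when they do. Integrating by parts once in each coordinate gives

$$\Bigl|\int_{Q\times I}\varphi\rho\Bigr|\lesssim\delta|I|^{1/2}.\tag{6.10}$$

*Step 4: a left inverse of $\mathcal L$.* We define a linear map $T$ from functions on $U$ to functions on $J$. There are two cases.

If the limit of $\kappa$ is nonzero, put $a_0=\kappa\int_Q\bar f\,dy$ and $a_1=\alpha'\int_Q\bar f\,w^\top S\,dy$. Set

$$Tk(z)=\int_{-M-2}^z\exp\Bigl(-\int_t^z\frac{a_1}{a_0}\Bigr)\frac1{a_0(t)}\int_Qk(y,t)\,dy\,dt .$$

If the limit of $\kappa$ is zero, let $\psi$ be $w^\top S$ minus its $\bar f$-weighted mean over $y\in Q$. Set

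$$Tk(z)=\frac{\int_Q\psi k\,dy}{\alpha'\int_Q\psi^2\bar f\,dy}.$$

This denominator is bounded away from zero. Otherwise, in the limit, $w^\top\nabla\log f_C$ would be constant on an open piece of a hyperplane parallel to $w$. By analyticity it would be constant on the whole hyperplane, which contradicts the integrability of $f_C$ there.

In both cases $T\mathcal Lv=v$ and $\|Tk\|_\infty\lesssim\|k\|_\infty$. So (6.9) gives

$$v=T\rho-TN-TR.\tag{6.11}$$

The weights in $T$ are smooth in $y$, and they and their $y$-derivatives are uniformly Lipschitz in the index variable. By (6.10),

$$\Bigl|\int_I\chi\,T\rho\,dz\Bigr|\lesssim\delta|I|^{1/2}\qquad\text{whenever }|\chi|\lesssim1\text{ and }|\chi'|\lesssim1/|I|.\tag{6.12}$$

In the first case we even have $\|T\rho\|_\infty\lesssim\delta$.

The functions $T\rho$ and $\int_Q\rho\,dy$ are uniformly Lipschitz, and their integrals over any interval $I$ are $\mathcal O(\delta|I|^{1/2})$. Taking $|I|=\delta^{2/3}$ shows that both are $\mathcal O(\delta^{2/3})$.

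Now (6.11) bounds $v$, and integrating (6.9) over $Q$ bounds $\kappa v'$. We obtain $\omega\lesssim\delta^{2/3}+\gamma+\omega^2$. Since $\omega\to0$, it follows that $\omega\lesssim\delta^{2/3}+\gamma$, and hence

$$\|R\|_\infty\lesssim\delta'+o(\gamma).\tag{6.13}$$

*Step 5: the index.* Let $\varphi$ be smooth with compact support in the interior of $U$. Put

$$\mathcal L^*\varphi(z)=\int_Q\{\varphi\bar f\alpha'\,w^\top S-\kappa\,\partial_z(\varphi\bar f)\}\,dy .$$

This function is uniformly bounded and Lipschitz. Integrate (6.9) against $\varphi$ and substitute (6.11). By (6.10), (6.12) and (6.13),

$$\int_U\varphi N-\int_J(\mathcal L^*\varphi)\,TN=\mathcal O(\delta')+o(\gamma).$$

Suppose that $\gamma/\delta'\to\infty$ along a subsequence. Along a further subsequence, $(b,l)/\gamma\to(b_0,l_0)\ne0$. In the limit system $b_0\perp w$. Also $l_0\perp\beta$, because $\beta^\top l=-\|l\|^2/2$.

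Divide the last display by $\gamma$ and pass to the limit. With $v_0=-TN(b_0,l_0)$ we get $\mathcal Lv_0+N(b_0,l_0)=0$ on $U$. The function $v_0$ satisfies the hypotheses of Lemma 3, so $b_0=l_0=0$. This contradiction shows that

$$\gamma\lesssim\delta',$$

which proves (3.1).

*Step 6: the nonlinear part of the link.* Now (6.11) gives $v=T\rho+\mathcal O(\delta')$. Let $z\in J$, and let $I\subset J$ be an interval of length $t$ with endpoint $z$. Choose a rescaled polynomial $\chi$ such that $t^{-1}\int_I\chi P=P(z)$ for all polynomials $P$ of degree less than $s$. As $v$ is bounded in $C^s$, (6.12) yields

$$|v(z)|\lesssim t^s+\delta t^{-1/2}+\delta'.$$

Take $t=\delta^{2/(2s+1)}$. The function $v$ is zero on the left tail and affine on the right tail. Therefore

$$|v(z)|\lesssim r(1+|z|)\quad\text{for all }z,\qquad |v'(M+1)|\lesssim r.\tag{6.14}$$

*Step 7: the scale and the linear part.* Put $L_C=\tilde A_CA_C^{-1}$. For the pair of chambers in Step 3,

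$$L_Ce_j=\tilde A_C(\tilde w-b)=e_j/\mu+\mathcal O(r).$$

Moreover,

$$A_C^{-1}A_{C'}=I-h'(M+1)\,w\beta^\top,\qquad \tilde A_C^{-1}\tilde A_{C'}=I-\tilde h'(M+1)\,\tilde w\tilde\beta_j^\top .$$

By Step 5 and (6.14), these matrices differ by $\mathcal O(r)$. Hence $L_{C'}=L_C+\mathcal O(r)$. Chaining adjacent chambers, all the $L_C$ agree up to $\mathcal O(r)$. In each of them, the off-diagonal entries in the column of any non-source firm are $\mathcal O(r)$.

Return to firm $j$ and its chamber $C$. Let $c_j$ and $\tilde c_j$ be the slopes of $g_j$ and $\tilde g_j$ on the left tail. Row $j$ of $\tilde A_C=L_CA_C$ is

$$e_j-\tilde c_j\tilde\beta_j=\mu^{-1}(e_j-c_j\beta_j)+\sum_{i\text{ source}}(L_C)_{ji}e_i+\mathcal O(r).$$

Coordinate $j$ gives $\mu=1+\mathcal O(r)$. Put $\lambda_j=\tilde c_j-c_j$. The coordinate of any other non-source firm $i$ gives $\lambda_j\beta_{ji}=\mathcal O(r)$.

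Finally, $\tilde g_j-g_j$ equals $\tilde h/\mu-h+\lambda_jz$ plus a constant. That constant is $\mathcal O(r)$, because both links vanish at zero. Together with (6.14), this proves (3.2). □

**Proof of Theorem 3.** Take $M=K_0=2$ and any $\sigma>0$. Let $g_0\ne0$ be smooth, supported in $[-2,-1]$, and Lipschitz with constant less than one. Let $\mathcal M$ consist of the arrays

$$\beta_1=e_2,\quad\beta_2=e_1,\quad\beta_3=(\cos t,\sin t,0)^\top,\qquad g_1=g_2=g_0,\quad g_3=g_0+k .$$

Here $t\in[\pi/6,\pi/3]$, and $k$ ranges over the functions in the closed unit ball of $C^s$ with support in $[1,2]$. Firm 3 is nobody's parent, so these arrays are stable. Condition 5 holds.

Let $\xi\sim\mathrm N(0,I_3)$. Then $\varepsilon_3$ is Gaussian and independent of $(X_1,X_2)$. With $t$ known, estimating $k$ is a nonparametric regression with Gaussian errors and a design density that is positive and continuous on $[1,2]$. The minimax rate of this problem in supremum norm is $(\log n/n)^{s/(2s+1)}$ [19]. This gives the first assertion.

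For the second we use a tangent space argument, as in [20, Chapter 25]. Start from $k=0$, $t=\pi/4$ and $\xi\sim\mathrm N(0,I_3)$. Consider two paths through this system.

The first path replaces $t$ by $\pi/4+u$. It is differentiable in quadratic mean, with score

$$\dot\ell=\varepsilon_3\,g_0'(\beta_3^\top X)\,\dot\beta_3^\top X/(1+\sigma^2),$$

where $\dot\beta_3$ is the derivative of $\beta_3$ in $t$. This is a centred, square-integrable function of $\varepsilon$.

The second path keeps $t=\pi/4$ and multiplies the density of $\xi$ by $1+ua(\xi)$, where $a$ is bounded and centred. For small $u$ it stays in $\Theta_3$. It is differentiable in quadratic mean with score $\mathrm E\{a(\xi)\mid\varepsilon\}$.

The scores of the second kind are dense among the centred square-integrable functions of $\varepsilon$. Indeed, a function $\phi$ of this kind that is orthogonal to all of them satisfies $\mathrm E\{\phi(\varepsilon)\mid\xi\}=0$. It is then zero, by completeness of the normal location family.

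Given $e>0$, choose $a$ such that the two scores are within $e$ of each other in $L^2$. At $u=3Kn^{-1/2}$, the two single-observation laws have squared Hellinger distance at most $\{9K^2e^2+o(1)\}/n$. The laws of the two samples are therefore within total variation distance $3Ke+o(1)$.

For large $n$, the two values of $\beta_3$ are more than $2Kn^{-1/2}$ apart. Every estimator thus errs by more than $Kn^{-1/2}$, under one of the two systems, with probability at least $(1-3Ke)/2-o(1)$. Letting $e\to0$ completes the proof. □
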